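\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Pm}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ut}{\tilde{u}}
\newcommand{\Ut}{\tilde{U}}
\newcommand{\bt}{\tilde{\beta}}

\title{Penalties as Deposits: A Short Proof of Dominant Strategies\\ for Penalty Bidding under Present Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Meir, Parkes and Wu-Yan showed that their two-bid penalty-bidding mechanism has dominant strategies, voluntary participation and no deficit. The result covers present-biased agents for whom the option to use a resource has finite positive value, and the obligation to use it has negative value. We give a shorter proof. A no-show penalty is a refundable deposit, and although a biased agent's utility need not be monotone in the penalty, her value for a reservation is monotone in the refund. A single fixed-point lemma then yields both of her bids, with no appeal to semi-continuity, compactness or the intermediate value theorem. We also show that a best second bid, which always exists after the dominant first bid, can fail to exist after an overbid.
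\end{abstract}

\section{Introduction}

A gym that wants its classes filled can fine a member \$20 for staying home. It can also bill her \$20 and return the money at the door. The two policies move the same amounts, but the second separates two things that the first bundles together: a charge, and a reward for showing up.

The separation is useful when the member is \emph{present-biased}, and gives too little weight on the day of the class to the later benefit of exercise. A larger fine may hurt her, because she sometimes pays it. It may also help her, because it gets her out of the house. Her expected utility can therefore fall, jump up, and fall again as the fine grows. A larger reward, taken alone, never hurts her.

Ma, Meir, Parkes and Wu-Yan~\cite{MMPW} designed the \emph{two-bid penalty-bidding mechanism} (2BPB) to allocate scarce resources among such agents. An auction selects the winners and sets a minimum penalty, which each winner may then raise for herself. Their main theorem identifies a dominant strategy for every agent. The proof deals with the irregular utility function directly: it establishes right continuity and upper semi-continuity, passes to a monotone envelope, argues that the envelope is continuous, and locates its zero-crossing.

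\subsection{Our results}

We reprove the main theorem of~\cite{MMPW} under its original assumptions, (A1)--(A3) below (Theorem~\ref{thm:main}). As in that paper, the number of identical resources and the levels of bias and sophistication are arbitrary, and value distributions may have atoms, including one at $-\infty$.

Let $G(z)$ be what an agent believes a reservation is worth when attendance earns a refund of $z$. The function $G$ is nondecreasing, so the largest penalty that leaves her with utility $y$ is the greatest fixed point $\zeta(y)$ of $G-y$. Her first bid is $\zeta(0)$. Her second bid is the limit of $\zeta(y)$ as $y$ rises to the best utility available to her. The usual second-price argument finishes the proof.

The original statement writes the second bid as an $\arg\max$, without saying when this set is nonempty. We prove that it is nonempty at every minimum penalty an agent can face after her dominant first bid, whatever the others do. Example~\ref{ex:empty} shows that it can be empty after an overbid, so no proof could establish existence at all minimum penalties. Dominance holds against every deviation, overbids included.

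\subsection{Related Work}

The model, the mechanism and the theorem are from~\cite{MMPW}. The arXiv text dated May 2020 retains the proof of June 2019, and we know of no other proof. We keep two of its ingredients: a bound on utility at large penalties, and the closing argument, which is Vickrey's~\cite{Vickrey}. The sign observation behind our monotonicity also occurs in~\cite[Proposition~1]{MMPW}, where it is used to compare agents with different beliefs.

For agents without bias, penalty bidding is due to Ma, Meir, Parkes and Zou~\cite{MMPZ}. They note that money can be shifted between fixed and contingent payments. They also show that one plus the slope of utility is the probability of use, which gives the monotonicity of $G$ in the unbiased case. Letting a winner choose any contract that matches the best losing bid is familiar from second-score auctions~\cite{Che,AC}.

The description of present bias follows Laibson~\cite{Laibson} and O'Donoghue and Rabin~\cite{OR}. DellaVigna and Malmendier~\cite{DM} study contracts for biased consumers that combine a flat fee with a price per use. In a stopping problem, Heidhues and Strack~\cite[Lemma~4]{HS} use monotonicity and right continuity of a related map on perceived continuation values.

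Our fixed-point step is the Knaster--Tarski argument~\cite{Tarski} on the real line, written out in full. Following an extremal fixed point as a parameter moves is a standard technique~\cite{MR}. What we add is the observation that, applied to $G$, these ideas produce both bids.

\section{Preliminaries}

We recall the setting of~\cite{MMPW}. In period~0, $m\ge 1$ identical resources are assigned among $n$ agents. If agent $i$ uses a resource in period~1, she receives a random \emph{immediate value} $V_i^{(1)}\in[-\infty,\infty)$, which she observes just before deciding. She also receives a fixed \emph{future value} $v_i^{(2)}\ge 0$ in period~2. The value $-\infty$ stands for being unable to attend. With $V_i=V_i^{(1)}+v_i^{(2)}$ and $x^+=\max\{x,0\}$, the assumptions are
\[
\text{(A1)}\ \ \E{V_i^+}>0,\qquad
\text{(A2)}\ \ \E{V_i^+}<\infty,\qquad
\text{(A3)}\ \ \E{V_i}<0,
\]
where $\E{V_i}=-\infty$ is allowed. In period~1 the agent weights the future value by $\beta_i\in[0,1]$. In period~0 she believes that the weight will be $\bt_i\in[\beta_i,1]$.

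\subsection{Two-Period Mechanisms}

A mechanism assigns the resources in period~0, and in period~1 collects a penalty from each winner who does not show up. Facing a penalty $z\in\R$, agent $i$ expects to attend exactly when $V_i^{(1)}+\bt_i v_i^{(2)}\ge -z$. Equivalently, she expects to attend when
\[
V_i+z\ \ge\ d_i,\qquad\text{where } d_i\triangleq(1-\bt_i)\,v_i^{(2)}\ \ge\ 0 .
\]
Her \emph{subjective expected utility} is thus
\begin{equation}\label{eq:u}
\ut_i(z)\triangleq\E{V_i\,\one{V_i+z\ge d_i}}-z\,\Pm{V_i+z<d_i},
\end{equation}
with the convention $(-\infty)\cdot 0=0$. An unassigned agent gets zero. As in~\cite{MMPW}, define the best utility available under a minimum penalty $r$, and the \emph{maximum acceptable penalty}, by
\[
\Ut_i(r)\triangleq\sup_{z\ge r}\ut_i(z),\qquad
z_i^0\triangleq\sup\{r\in\R : \Ut_i(r)\ge 0\}.
\]
We assume no properties of these two objects.

\begin{definition}[Incentive and budget properties]
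A strategy is \emph{dominant} if it maximizes the agent's subjective expected utility against all strategies of the others. \emph{Voluntary participation} holds if that utility is always nonnegative under her dominant strategy. \emph{No deficit} holds if, when all agents follow their dominant strategies, expected revenue under their actual period-1 behavior is nonnegative.
\end{definition}

\section{The Two-Bid Penalty Bidding Mechanism}

\begin{definition}[2BPB mechanism~\cite{MMPW}]
Every agent submits a real first bid. The $m$ highest bidders win, with ties resolved at random, and the highest losing bid $r$ is announced as the minimum penalty.\footnote{If $n\le m$, everyone wins and we set $r=0$. First bids are then irrelevant, and the rest of Theorem~\ref{thm:main} is the case $r=0\le z_i^0$ of its proof.} Every winner then submits a second bid $z\ge r$, which becomes her no-show penalty. There are no other payments.
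\end{definition}

We fix an agent and drop the index $i$. Adding $z$ to both sides of~\eqref{eq:u} gives the value of a reservation with refund $z$:
\begin{equation}\label{eq:G}
G(z)\triangleq\ut(z)+z=\E{(V+z)\,\one{V+z\ge d}} .
\end{equation}

\begin{lemma}\label{lem:fixed}
Under (A2):
\begin{enumerate}
\item[(i)] $G$ is finite, nonnegative, nondecreasing and right continuous.
\item[(ii)] For each real $y>\E{V}$, the set $A_y\triangleq\{z\in\R:\ut(z)\ge y\}$ has a largest element $\zeta(y)$, and $\ut(\zeta(y))=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $d\ge0$, the function $t\mapsto t\,\one{t\ge d}$ is nondecreasing, right continuous, and lies between $0$ and $t^+$. Part (i) follows from~\eqref{eq:G}, (A2) and dominated convergence.

For part (ii), note that $A_y=\{z: z\le G(z)-y\}$. This set contains $-y$, because $G\ge 0$. It is bounded above, because by monotone convergence
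\[
\ut(z)\le\E{(V+z)^+}-z=\E{\max\{V,-z\}}\ \longrightarrow\ \E{V}<y\qquad(z\to\infty).
\]
Let $s=\sup A_y$ and $s'=G(s)-y$. Each $z\in A_y$ satisfies $z\le G(z)-y\le s'$, so $s\le s'$. Then $s'=G(s)-y\le G(s')-y$, so $s'\in A_y$ and $s'\le s$. Hence $s=s'$, which says that $\ut(s)=y$.
\end{proof}

Before the general proof, we show how $\zeta$ gives both bids for an agent taken from~\cite[Example~6]{MMPW}.

\begin{example}
Let $v^{(2)}=16$ and $\bt=1/2$, and let $V^{(1)}$ be $-10$ with probability $0.8$ and $-\infty$ otherwise. Then $G(z)=0.8\,(6+z)\,\one{z\ge2}$ is nondecreasing, while $\ut(z)=G(z)-z$ falls, jumps up to $4.4$ at $z=2$, and falls again. For $y\le4.4$ we have $\zeta(y)=24-5y$. The first bid is $\zeta(0)=24$, the greater of the two fixed points of $G$. If the minimum penalty is $1$, the best available utility is $4.4$. As $y$ rises to $4.4$, $\zeta(y)$ falls to the second bid, $2$. \qed
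\end{example}

\begin{theorem}[{\cite[Theorem~1]{MMPW}}]\label{thm:main}
Let (A1)--(A3) hold. In the 2BPB mechanism, the following strategy is well defined and dominant for each agent $i$: bid $z_i^0$, and upon winning with minimum penalty $r$, bid any element of $\arg\max_{z\ge r}\ut_i(z)$. After any other first bid, the optimal second bids are still exactly the elements of this set. The mechanism satisfies voluntary participation and no deficit.
\end{theorem}

\begin{proof}
\emph{The second bid.} A winner's second bid only sets her own penalty, so her optimal second bids are the maximizers of $\ut$ on $[r,\infty)$. We claim that a maximizer exists whenever $\Ut(r)>\E{V}$. Take real numbers $y_k\uparrow\Ut(r)$ with $\E{V}<y_k<\Ut(r)$. The sets $A_{y_k}$ shrink, and each meets $[r,\infty)$. Their largest elements $\zeta(y_k)$ therefore decrease to some $z^*\ge r$. By right continuity,
\[
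\ut(z^*)=\lim_k\ut(\zeta(y_k))=\lim_k y_k=\Ut(r).
\]

\emph{The first bid.} By (A3), $\zeta(0)$ is defined, and $\zeta(0)\ge0$ because $\ut(0)=G(0)\ge0$. The function $\ut$ vanishes at $\zeta(0)$ and is negative to its right. Hence
\begin{equation}\label{eq:sign}
\Ut(r)\ge0\ \text{ if } r<\zeta(0),\qquad
\Ut(\zeta(0))=0,\qquad
\Ut(r)<0\ \text{ if } r>\zeta(0).
\end{equation}
The last inequality is strict because, by the claim, a nonnegative supremum would be attained. Thus $z^0=\zeta(0)$. An agent who wins with the bid $z^0$ faces some $r\le z^0$. There $\Ut(r)\ge0>\E{V}$, so her second bid exists.

\emph{Dominance.} Fix the first bids of the others, and let $r$ be the $m$th highest among them. The agent wins if she bids above $r$ and loses if she bids below $r$. Whenever she wins, her minimum penalty is $r$. So no strategy earns more than $\max\{\Ut(r),0\}$. By~\eqref{eq:sign}, the stated strategy earns exactly this amount: she wins and gets $\Ut(r)\ge 0$ if $r<z^0$, she loses if $r>z^0$, and she gets zero under either outcome of the tie if $r=z^0$.

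This amount is nonnegative, which gives voluntary participation. When all agents follow their strategies, all first bids are nonnegative. So are all penalties, and there is no deficit.
\end{proof}

The next example shows that an agent who wins by overbidding may have no best second bid. The dominance argument is unaffected, since it bounds such deviations by a supremum.

\begin{example}\label{ex:empty}
Let $v^{(2)}=4$, $\beta=\bt=1/2$ and $V^{(1)}=-7/2-X$, where $X$ is exponential with mean one. Then $V=1/2-X$ satisfies (A1)--(A3), and $d=2$. The agent attends when $X\le z-3/2$. So $\ut(z)=-z$ for $z\le3/2$, while for $z\ge 3/2$,
\[
\ut(z)=\int_0^{z-3/2}\left(z+\tfrac12-x\right)e^{-x}\,dx-z=-\tfrac12-e^{3/2-z}.
\]
Here $z^0=0$. For every $r>1/2$, we have $\Ut(r)=-1/2=\E{V}$, and no penalty $z\ge r$ attains this value. \qed
\end{example}

\subsection{Discussion}

Two analytic facts underlie the theorem. The agent must be exactly indifferent at $z^0$, since otherwise she would want to break a tie there by changing her bid. She must also have a best second bid when she wins.

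The proof in~\cite{MMPW} gets the first fact from continuity of $\Ut$, and attributes both this continuity and the second fact to right continuity of $\ut$. Right continuity alone gives neither. The function equal to $z$ on $[0,1)$ and to $-1$ on $[1,\infty)$ is right continuous, yet it has no maximum and its envelope jumps across zero. To complete that route, one uses the upper semi-continuity proved in their Lemma~1, first for the left continuity of $\Ut$, and again to maximize $\ut$ over a compact interval.

In our proof both facts come from the equation $\ut(\zeta(y))=y$. We do not need to split $\ut$ into a continuous part and a jump part, to prove upper semi-continuity, to prove that $\Ut$ is continuous, or to invoke the intermediate and extreme value theorems. The three-sentence supremum argument in Lemma~\ref{lem:fixed} and one monotone sequence take their place.

The proof also shows how little of the model matters. Assumption (A1) is not used, and present bias enters only through the inequality $d\ge0$. The integrand in~\eqref{eq:G} is examined one realization at a time, so $d$ may be a nonnegative random variable with any dependence on $V$. The same proof therefore covers an agent who regards her future bias factor as a random variable in $[0,1]$.

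\section{Conclusion}

Reading a penalty as a deposit restores a monotonicity that present bias appears to destroy. Under (A1)--(A3), the two bids of the 2BPB mechanism then come from a single family of greatest fixed points. The argument relies on agents expecting to attend too seldom, never too often. For tempting activities, where $d<0$, the function $G$ need not be monotone, and a different analysis would be required.

\end{document}
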